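# Why Dropout Helps in Gradient Boosting: Three Dropped Trees Give the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout boosting, or DART (Rashmi & Gilad-Bachrach, 2015), hides a random set of earlier trees, fits a new tree in their absence, and then rebalances the weights. It is part of XGBoost and LightGBM, yet it has been open 1) whether and how fast it converges, and 2) in what sense it regularizes. We answer both questions for adaptive weak learners, including greedy regression trees of any depth. When $k$ trees are dropped per round, the worst-case squared error after $t$ rounds is $\Theta(t^{-\min\{1,\,2k^2/(k+1)^2\}})$. So three dropped trees are necessary and sufficient for the optimal rate $1/t$. Under the same assumption on the learner, ordinary boosting can stall at constant error for every shrinkage schedule. When trees are dropped with a fixed probability, we prove a prediction bound that needs no early stopping. With an exact learner, the limit is then a rescaled lasso fit. Both versions attain the minimax prediction rate over $\ell_1$ balls.

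## 1 Introduction

Gradient boosting (Friedman, 2001) is a standard method for tabular prediction and ranking. It builds a sum of small trees, each fitted to the residual left by its predecessors. The first few trees explain most of the target, and later trees receive only a small residual. Errors made by the first trees therefore keep a large weight and are slow to undo. Even when every round finds the best element of a fixed dictionary, the worst-case squared error decays only like $t^{-0.36}$, although sums of $t$ elements can reach $1/t$ (Klusowski & Siegel, 2023).

This work studies DART, which Rashmi & Gilad-Bachrach (2015) proposed as a remedy for this imbalance. Each round masks some existing trees, so the new tree must reconstruct their contribution as well as the current residual. The new tree and the masked trees then share the weight. The authors hypothesized that this evens out the trees and regularizes the ensemble, and they supported the hypothesis by experiments. To our knowledge, no convergence guarantee for DART is known. The difficulty is that a round can increase the loss, and that the new tree depends discontinuously on the mask.

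**Contributions.** We give a convergence theory for DART. It assumes only that each fitted tree competes with a reference dictionary, such as decision stumps.

First, we determine the worst-case rate when $k$ trees are dropped per round. The squared error is $\Theta(t^{-1/2})$ for $k=1$, $\Theta(t^{-8/9})$ for $k=2$, and $\Theta(1/t)$ for every $k\ge3$. The result extends to other weight normalizations, and it shows that some of them are never rate-optimal.

Second, we prove the regularization hypothesis. For $k\ge 3$, the squared norms of the trees sum to $O(1/t)$, which is the smallest possible order, and DART satisfies an oracle inequality on noisy data. With a fixed dropout probability, a similar inequality holds at all large times. In that case we also identify the objective that DART minimizes when the learner is exact.

## 2 Related Works

**Boosting approaches.** Ordinary boosting is regularized by shrinkage and early stopping (Friedman, 2001; Zhang & Yu, 2005; Bühlmann, 2006). A second family rescales the whole ensemble in every round. It includes relaxed greedy approximation (Jones, 1992; Barron et al., 2008), conditional gradient methods (Bach, 2015), the regularized stagewise method of Freund et al. (2017), which solves the lasso, and Boulevard (Zhou & Hooker, 2022). DART rescales only the masked trees. It is available in XGBoost (Chen & Guestrin, 2016) and LightGBM (Ke et al., 2017).

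**Boosting and dropout analysis.** We quote all exponents for the squared error. Boosting with squared loss and an exact learner is matching pursuit. DeVore & Temlyakov (1996) proved the exponent $1/3$ for it. Sil'nichenko (2004) improved this to about $0.36$, which Klusowski & Siegel (2023) showed to be sharp. With small shrinkage, the best published exponents known to us approach about $0.61$ (Nelson & Temlyakov, 2013). With approximate learners, the exponent can be arbitrarily small (Livshitz & Temlyakov, 2003). Relaxed and orthogonal greedy algorithms attain the exponent $1$ (Barron et al., 2008).

The closest work on dropout in boosting is Fang et al. (2025). They add dropout to Boulevard and obtain a kernel ridge limit and a central limit theorem. Their update differs from DART, and their assumptions restrict how tree structures adapt to the responses.

Our proof uses the mean–variance expansion of a randomly masked sum. This is a standard tool: see Srivastava et al. (2014) for masked inputs and Pan et al. (2022) for masked patches. Squared-norm penalties are also known to arise from dropout in matrix factorization (Cavazza et al., 2018; Mianjy et al., 2018).

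## 3 Problem Setup

We first describe the weak learner and then the algorithm. Throughout, $\mathcal H$ is a real Hilbert space, for example $\mathbb R^n$ with $\langle u,v\rangle=\frac1n\sum_iu_iv_i$. The target is $y\in\mathcal H$, and the loss is $L(F)=\|y-F\|^2$ unless stated otherwise. Expectations are over the algorithm's randomness. The letter $C$ denotes absolute constants.

### 3.1 Weak Learner Model

Let $\mathcal D\subset\mathcal H$ be a set of unit vectors, and put $\|u\|_*=\sup_{h\in\mathcal D}|\langle u,h\rangle|$. The variation norm $\|f\|_{\mathcal D}$ is the least $b\ge0$ such that $f$ lies in $b$ times the closed convex hull of $\pm\mathcal D$. It is infinite if there is no such $b$. We have
$$|\langle u,f\rangle|\le\|u\|_*\|f\|_{\mathcal D},\qquad \|f\|\le\|f\|_{\mathcal D}.$$

**Definition 1 (Weak learner).** Let $\gamma\in(0,1]$. On input $u$, a *$\gamma$-weak learner* returns $T\in\mathcal H$ with
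$$\langle u,T\rangle\ge\|T\|^2\qquad\text{and}\qquad\|T\|\ge\gamma\|u\|_*.\tag{1}$$
It may be randomized and may depend on the history. It is *exact* if it always returns $\langle u,h\rangle h$ for some $h\in\mathcal D$ that maximizes $|\langle u,h\rangle|$.

We call the outputs trees. They need not be multiples of elements of $\mathcal D$, and this freedom lets the definition cover greedy regression trees (CART).

To see this, let $\mathcal D$ consist of the $\pm1$-valued stumps, including the constants. A CART tree projects $u$ onto the span of its leaf indicators, so $\langle u,T\rangle=\|T\|^2$. Its root split already explains at least as much as any stump. Hence CART of any positive depth is $1$-weak. For this dictionary, an additive function $f=\sum_jf_j(x_j)$ has $\|f\|_{\mathcal D}\le\sum_j(\|f_j\|_\infty+\mathrm{TV}(f_j)/2)$. Klusowski & Tian (2024) use a similar comparison with stumps.

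The definition also covers shrinkage. Multiplying every output by $\nu\in(0,1]$ gives a $\nu\gamma$-weak learner.

### 3.2 Dropout Boosting Framework

An ensemble of $t$ trees is a list $g_1,\dots,g_t$, with the weights absorbed into the trees. Write
$$F_t=\sum_{i\le t}g_i,\qquad Q_t=\sum_{i\le t}\|g_i\|^2.$$
The first tree is the learner's output on $y$. Round $t$ then has three steps.

1. Draw a set $D\subseteq\{1,\dots,t\}$ independently of the past, and put $G=\sum_{i\in D}g_i$.
2. Call the learner on $u=y-(F_t-G)$ to obtain $T$.
3. Replace $g_i$ by $(1-\alpha)g_i$ for each $i\in D$, and append $g_{t+1}=\alpha T$.

Thus $F_{t+1}=F_t+\alpha(T-G)$. The *original normalization* of Rashmi & Gilad-Bachrach is $\alpha=1/(|D|+1)$, and we use it unless stated otherwise. We consider two ways to draw $D$.

**Fixed count $k$.** The set $D$ is uniform among the subsets of size $\min\{k,t\}$.

**Fixed probability $p$.** Each tree enters $D$ independently with probability $p$. If none enters, one tree is chosen uniformly. This is the original sampling rule, and $p=0$ gives the fixed count $k=1$.

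By *ordinary boosting* we mean $F_0=0$ and $F_{t+1}=F_t+\nu_tT$, where $T$ is fitted to $y-F_t$ and $\nu_t\in[0,1]$.

## 4 Main Results

We first give the convergence rate. We then turn to noisy data and to the limit under a fixed dropout probability.

### 4.1 Convergence Rate of Dropout Boosting

For the first theorem, we allow any constant $\alpha\in(0,1)$ in the rounds $t\ge k$. Let $W(t)$ be the supremum of $\mathbb E\|y-F_t\|^2$ over all spaces, all dictionaries, all targets with $\|y\|_{\mathcal D}\le1$, and all $\gamma$-weak learners.

**Theorem 1 (Sharp rate).** *Fix $\gamma\in(0,1)$.*

*(a) Run DART with fixed count $k\ge1$ and constant $\alpha$. If $a:=2k\alpha(1-\alpha)\ne1$, then*
$$W(t)=\Theta\big(t^{-\min\{1,a\}}\big),$$
*with constants that depend only on $k,\alpha,\gamma$. The upper bound also holds for $\gamma=1$.*

*(b) There are a dictionary in $\mathbb R^2$, a target $y\in\mathcal D$ and a $\gamma$-weak learner for which ordinary boosting satisfies*
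$$\|y-F_t\|^2\ge e^{-\pi\gamma/(1-\gamma^2)}$$
*for all $t$ and all step sizes $\nu_t\in[0,1]$.*

The proof is in Appendix D. The original normalization gives $a=2k^2/(k+1)^2$, which never equals $1$. The rates are as follows.

| Trees dropped per round | none | 1 | 2 | 3 or more |
|---|---|---|---|---|
| Worst-case squared error | $\Theta(1)$ | $\Theta(t^{-1/2})$ | $\Theta(t^{-8/9})$ | $\Theta(t^{-1})$ |

The upper bounds apply in particular to exact learners. There, one dropped tree already improves on the sharp exponent of matching pursuit. Three dropped trees match the best possible $t$-term approximation. Indeed, for orthonormal $e_i$, the target $\frac1{2t}\sum_{i\le2t}e_i$ has squared distance at least $1/(4t)$ from every combination of $t$ of them.

The normalization matters. XGBoost's "tree" normalization with learning rate $\nu$ takes $\alpha=\nu/(k+\nu)$, so $a<2\nu$. For $\nu\le1/2$, no fixed count is then rate-optimal. Shrinking $T$ by $\nu$ under the original normalization keeps the optimal rate for $k\ge 3$.

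### 4.2 Benefit of Dropout on Noisy Data

**Assumption 1.** We have $y=f^*+\varepsilon$, where $\|\varepsilon\|_*\le\lambda$ and $|\langle\varepsilon,T\rangle|\le\lambda\|T\|$ for every possible output $T$ of the learner.

Consider $n$ fixed design points with $d$ features and independent, centered, $\sigma$-sub-Gaussian noise. Trees with at most $J\le n$ leaves induce at most $(Jnd)^J$ partitions of the points. A covering argument then gives Assumption 1 with $\lambda^2=C\sigma^2J\log(nd)/n$, with probability at least $1-1/(nd)$. For an exact learner over $d$ normalized columns, one can take $\lambda^2=C\sigma^2\log (2d)/n$, with probability at least $1-1/d$.

**Theorem 2 (Fixed count).** *Suppose Assumption 1 holds, the learner is $\gamma$-weak and $k\ge3$. For every $f\in\mathcal H$ and every $t\ge k$,*
$$\mathbb E\big[\|F_t-f^*\|^2+kQ_t\big]\le C\Big(\|f-f^*\|^2+\frac kt\cdot\frac{\|f\|_{\mathcal D}^2}{\gamma^2}+\frac tk\lambda^2\Big).$$

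The proof is in Appendix E. The theorem has three consequences.

- **Convergence.** Taking $\varepsilon=0$ shows that $F_t\to y$ in mean square for every $y$ in the closed span of $\mathcal D$.
- **Even weights.** If also $\|y\|_{\mathcal D}<\infty$, then $\mathbb EQ_t=O(1/t)$. Every ensemble has $Q_t\ge\|F_t\|^2/t$, so this order cannot be improved.
- **Prediction.** If $\|f^*\|_{\mathcal D}\le\gamma B$ and $0<\lambda\le B$, then stopping at $t=\lceil kB/\lambda\rceil$ gives error $O(B\lambda)$.

For linear regression, the last bound is $O(B\sigma\sqrt{\log d/n})$. When $B$ and $\sigma$ are fixed, $d\ge n$ and $\log d=o(n)$, this is the minimax order over $\ell_1$ balls for worst-case designs (Rigollet & Tsybakov, 2011).

In Theorem 2, the dropped fraction $k/t$ acts as the regularization parameter. The next result shows that holding this fraction fixed removes the need to stop.

**Theorem 3 (Fixed probability).** *Run DART with a $\gamma$-weak learner and fixed probability $p\in(0,1/2]$. Put $q=1-p$. There is an absolute constant $C$ such that the following hold for all $t\ge2$, with $\eta_t=Cp^{-C}\|y\|^2/\sqrt t$.*

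*(a) For every $f\in\mathcal H$,*
$$\mathbb E\big[\|y-qF_t\|^2+pq\,tQ_t\big]\le\|y-qf\|^2+pq\|f\|_{\mathcal D}^2/\gamma^2+\eta_t.$$

*(b) If the learner is exact, then $\mathbb E\|F_t-F^{(p)}\|^2\le4\eta_t$, where*
$$F^{(p)}=\arg\min_F\ \|y-qF\|^2+pq\|F\|_{\mathcal D}^2.$$

*(c) Under Assumption 1, for every $f\in\mathcal H$,*
$$\mathbb E\|F_t-f^*\|^2\le12\Big(\|f-f^*\|^2+\frac{p\|f\|_{\mathcal D}^2}{\gamma^2}+\frac{\lambda^2}p\Big)+4\eta_t.$$

The proof is in Appendix F. By its optimality condition, $qF^{(p)}$ is the lasso fit that minimizes $\frac12\|y-F\|^2+\mu\|F\|_{\mathcal D}$ with $\mu=p\|F^{(p)}\|_{\mathcal D}$. So DART does not in general minimize the training loss. For an orthonormal dictionary, it soft-thresholds the coefficients and divides them by $q$.

If $\|f^*\|_{\mathcal D}\le\gamma B$ and $p=\lambda/B\le1/2$, then part (c) gives error $O(B\lambda)$ after polynomially many rounds. The bound persists however long training continues.

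**Discussion on Other Losses and Schedules.** Appendix G gives two extensions. For nonnegative smooth convex losses, such as the logistic loss, a fixed count $k\ge3$ gives excess loss $O(t^{-k/(k+1)}\log t)$. For the squared loss, the original independent sampling rule also attains $O(1/t)$ if its probability decreases as $\min\{1,8/t\}$.

**Comparison to Other Greedy Methods.** The rate $1/t$ and oracle inequalities of this kind are known for relaxed and orthogonal greedy algorithms (Barron et al., 2008). Those algorithms change every coefficient in every round. DART with $k=3$ changes three old coefficients, and it chooses them without looking at the data.

**Discussion on Scope.** The lower bounds in Theorem 1 use learners whose outputs are not multiples of dictionary elements. For exact learners, we do not know whether the exponents $1/2$ and $8/9$ can be improved. We do not settle the boundary case $a=1$ for other normalizations. Our prediction bounds are for fixed designs. Library options such as skipped dropout rounds, weighted sampling and Newton steps are not covered.

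## 5 Conclusion

We determined the worst-case convergence rate of dropout boosting and identified the regularization it performs. Masking removes weight from old trees and makes new trees reconstruct what was removed. Under the original normalization, this spreads the weight fast enough for the optimal rate exactly when at least three trees are dropped. A fixed dropout probability acts as a squared variation-norm penalty and makes early stopping unnecessary.

## References

- F. Bach. Duality between subgradient and conditional gradient methods. *SIAM J. Optim.*, 2015.
- A. Barron, A. Cohen, W. Dahmen, R. DeVore. Approximation and learning by greedy algorithms. *Ann. Statist.*, 2008.
- P. Bühlmann. Boosting for high-dimensional linear models. *Ann. Statist.*, 2006.
- J. Cavazza, P. Morerio, B. Haeffele, C. Lane, V. Murino, R. Vidal. Dropout as a low-rank regularizer for matrix factorization. *AISTATS*, 2018.
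- T. Chen, C. Guestrin. XGBoost: A scalable tree boosting system. *KDD*, 2016.
- R. DeVore, V. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 1996.
- H. Fang, K. Tan, G. Hooker. Statistical inference for gradient boosting regression. *NeurIPS*, 2025.
- R. Freund, P. Grigas, R. Mazumder. A new perspective on boosting in linear regression via subgradient optimization and relatives. *Ann. Statist.*, 2017.
- J. Friedman. Greedy function approximation: A gradient boosting machine. *Ann. Statist.*, 2001.
- L. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 1992.
- G. Ke et al. LightGBM: A highly efficient gradient boosting decision tree. *NeurIPS*, 2017.
- J. Klusowski, J. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.
- J. Klusowski, P. Tian. Large scale prediction with decision trees. *JASA*, 2024.
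- E. Livshitz, V. Temlyakov. Two lower estimates in greedy approximation. *Constr. Approx.*, 2003.
- P. Mianjy, R. Arora, R. Vidal. On the implicit bias of dropout. *ICML*, 2018.
- J. Nelson, V. Temlyakov. Greedy expansions in Hilbert spaces. *Proc. Steklov Inst. Math.*, 2013.
- J. Pan, P. Zhou, S. Yan. Towards understanding why mask reconstruction pretraining helps in downstream tasks. arXiv:2206.03826, 2022.
- K. V. Rashmi, R. Gilad-Bachrach. DART: Dropouts meet multiple additive regression trees. *AISTATS*, 2015.
- P. Rigollet, A. Tsybakov. Exponential screening and optimal rates of sparse estimation. *Ann. Statist.*, 2011.
- A. Sil'nichenko. Rate of convergence of greedy algorithms. *Math. Notes*, 2004.
- N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, R. Salakhutdinov. Dropout: A simple way to prevent neural networks from overfitting. *JMLR*, 2014.
- T. Zhang, B. Yu. Boosting with early stopping: Convergence and consistency. *Ann. Statist.*, 2005.
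- Y. Zhou, G. Hooker. Boulevard: Regularized stochastic gradient boosted trees and their limiting distribution. *JMLR*, 2022.

## A Outline of Appendix

Appendix B explains the argument. Appendix C proves the one-round inequality behind the upper bounds. Appendices D, E and F prove Theorems 1, 2 and 3. Appendix G treats other losses and a decreasing dropout probability.

## B Proof Overview

On average, masking pulls the ensemble toward zero, as a relaxed greedy step does. It also adds a variance of at most $(k/t)Q_t$. The loss alone therefore satisfies no closed recursion, and we track $L(F_t)+\beta Q_t$.

A new tree lowers our bound on the loss by $\alpha\|T\|^2$ and raises $Q_t$ by $\alpha^2\|T\|^2$. For $\beta$ just below $1/\alpha$, the first effect pays for the second, whichever tree is returned. What remains is a contraction of $\beta Q_t$ at a rate close to $2k\alpha(1-\alpha)/t$.

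The same rate governs $Q_t$ when the learner reproduces the masked trees perfectly. For the lower bound, the learner does this for half of the run. It then adds a fresh orthogonal error to each new tree, which turns a constant fraction of $Q_t$ into loss.

## C Some Technical Results

In this appendix, $L$ is any convex differentiable function with
$$L(F+v)\le L(F)+\langle\nabla L(F),v\rangle+\|v\|^2.\tag{2}$$
The learner is called on $u=-\frac12\nabla L(H)$. Here $H=F_t-G$ is the masked ensemble, and $H=0$ for the first tree. For the squared loss, this is the algorithm of Section 3.2. By (1) and (2),
$$L(H+T)\le L(H)-2\langle u,T\rangle+\|T\|^2\le L(H)-\|T\|^2.\tag{3}$$

Within a round, we write $F,Q$ for the current values and $F',Q'$ for the next ones. In the next two lemmas we condition on the past and on $|D|=k$. Then $D$ is a uniform $k$-subset under either sampling rule. Put $\theta=k/t$.

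**Lemma C.1 (Moments of the mask).** *We have $\mathbb EG=\theta F$, $\ \mathbb E\|G-\theta F\|^2\le\theta Q$, and*
$$\mathbb EQ'=\big(1-\theta\alpha(2-\alpha)\big)Q+\alpha^2\,\mathbb E\|T\|^2.$$

*Proof.* Each index lies in $D$ with probability $\theta$. This gives the first and third claims. Two distinct indices both lie in $D$ with a probability $\theta_2\in[0,\theta^2]$. Hence
$$\mathbb E\|G-\theta F\|^2=(\theta-\theta_2)Q+(\theta_2-\theta^2)\|F\|^2\le\theta Q.\qquad\square$$

**Lemma C.2 (One round).** *Let $f\in\mathcal H$ with $B=\|f\|_{\mathcal D}/\gamma<\infty$. Let $\delta\in(0,1)$ and $0\le\beta\le(1-\delta)/\alpha$. Then*
$$\begin{aligned}\mathbb E[L(F')+\beta Q']-[L(F)+\beta Q]\le{}&\alpha\big[L((1-\theta)F+\theta f)-L(F)\big]\\&-\alpha\theta\big((2-\alpha)\beta-1\big)Q+\frac{\alpha\theta^2B^2}{\delta}.\end{aligned}$$
*If $f=0$, one may take $\delta=0$ and omit the last term.*

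*Proof.* We have $F'=(1-\alpha)F+\alpha(H+T)$. Convexity and (3) give
$$L(F')\le(1-\alpha)L(F)+\alpha\big(L(H)-\|T\|^2\big).$$
By (1), $\langle u,f\rangle\le B\|T\|$. Convexity at $H$ then gives
$$L(H)\le L(H+\theta f)+2\theta\langle u,f\rangle\le L(H+\theta f)+\delta\|T\|^2+\theta^2B^2/\delta.$$
The vector $H+\theta f$ has mean $(1-\theta)F+\theta f$. Applying (2) at this mean and using Lemma C.1,
$$\mathbb EL(H+\theta f)\le L((1-\theta)F+\theta f)+\theta Q.$$
Combine the three displays and add $\beta\,\mathbb EQ'$. The coefficient of $\mathbb E\|T\|^2$ is $\beta\alpha^2-\alpha(1-\delta)\le0$, so that term can be discarded. If $f=0$, the second display is unnecessary. $\square$

**Lemma C.3 (Initial and uniform bounds).**

*(a) With fixed count $k$, we have $L(F_k)+kQ_k\le L(0)$.*

*(b) Consider the squared loss with the original normalization. Suppose the counts $|D|\ge1$ are independent of the past, and that $D$ is uniform given its size. Then $\mathbb E[L(F_t)+2Q_t]\le2\|y\|^2$ for all $t$.*

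*Proof.* (a) All trees are dropped in the rounds $t<k$. By induction, the ensemble at time $k$ is $g_i=T_i/k$, where each $T_i$ was fitted at $H=0$. Average (3) over $i$ and use convexity.

(b) Since $\alpha\le1/2$, Lemma C.2 applies with $f=0$ and $\beta=2$, and $(2-\alpha)\beta-1\ge2$. Put $\Phi=L(F)+2Q$. Given the count, convexity yields
$$\mathbb E\Phi'\le(1-\alpha\theta)\Phi+\alpha\theta\|y\|^2.$$
The factor $\alpha\theta\in[0,1]$ is independent of $\Phi$. By (3), $\Phi_1\le2\|y\|^2$. The claim follows by induction. $\square$

We also use the elementary bound
$$\prod_{s=i}^{t-1}(1-c/s)\le(i/t)^c\qquad(0\le c\le i\le t).\tag{4}$$

## D Proof of Theorem 1

In this appendix, implicit constants depend only on $k,\alpha,\gamma$.

### D.1 Upper Bound

Let $t_0=\lceil k/\alpha\rceil$. Since $\|T\|\le\|u\|$, the quantity $\|y\|+\sum_i\|g_i\|$ at most doubles in each round. So $L(F_{t_0})$ and $Q_{t_0}$ are $O(1)$.

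Take a nonincreasing sequence $\delta_t\in(0,1/2]$. Put $\beta_t=(1-\delta_t)/\alpha$ and $x_t=\mathbb E[L(F_t)+\beta_tQ_t]$. We apply Lemma C.2 with $f=y$, so that $B\le1/\gamma$.

For $t\ge t_0$ we have $\theta\le\alpha$. The loss term in the lemma is therefore
$$-\alpha\theta(2-\theta)L(F)\le-\frac atL(F).$$
The coefficient of $-Q$ is
$$\frac{k\alpha}t\Big(2-\alpha-\frac\alpha{1-\delta_t}\Big)\beta_t=\frac1t\Big(a-\frac{k\alpha^2\delta_t}{1-\delta_t}\Big)\beta_t\ge\frac{a-2k\delta_t}t\,\beta_t.$$
Since $\beta_t$ is nondecreasing,
$$x_{t+1}\le\frac{\beta_{t+1}}{\beta_t}\Big[\Big(1-\frac{a-2k\delta_t}t\Big)x_t+\frac{k^2}{\gamma^2\delta_tt^2}\Big].\tag{5}$$
The factors multiplying $x_t$ are positive, because $a\le k/2<t$.

If $a>1$, choose a constant $\delta_t=\delta$ with $a'=a-2k\delta>1$. By (4) and (5),
$$x_t=O\Big(t^{-a'}\Big(1+\sum_{s<t}s^{a'-2}\Big)\Big)=O(1/t).$$

If $a<1$, choose $\delta_t=\frac12t^{-(1-a)/2}$. Then $\sum_t\delta_t/t<\infty$, and the ratios $\beta_{t+1}/\beta_t$ have product at most $2$. So the factors in (5) from time $i$ to time $t$ have product $O((i/t)^a)$. This gives
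$$x_t=O\Big(t^{-a}\Big(1+\sum_{s\ge1}s^{(a-3)/2}\Big)\Big)=O(t^{-a}).$$

### D.2 Lower Bound for DART

Let $e_0,e_1,\dots$ be orthonormal. Take $\mathcal D=\{e_0\}$ and $y=e_0$, and put $\tau=\sqrt{\gamma^{-2}-1}>0$.

To produce tree $i$, the learner projects $u$ onto the line through $e_0+\tau_ie_i$, where $\tau_i\in\{0,\tau\}$ is chosen below. At that time $u\perp e_i$. With $z=\langle u,e_0\rangle$, the output is
$$T=\frac z{1+\tau_i^2}(e_0+\tau_ie_i),\qquad\|T\|\ge\gamma|z|.$$
So (1) holds. On inputs that cannot occur in the run, let the learner return $u$.

Each tree has the form $g_i=v_i(e_0+\tau_ie_i)$. With $\rho=1-\sum_iv_i$,
$$\|y-F_t\|^2=\rho^2+\sum_{i\le t}\tau_i^2v_i^2.\tag{6}$$

**The case $a>1$.** Take $\tau_i=\tau$ for all $i$. By Cauchy–Schwarz, (6) is at least
$$\rho^2+\frac{\tau^2(1-\rho)^2}t\ge\frac{\tau^2}{t+\tau^2}.$$

**The case $a<1$.** Fix $t\ge4k$ and put $m=\lceil t/2\rceil$. Take $\tau_i=0$ for $i\le m$ and $\tau_i=\tau$ for $i>m$.

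We first check that $\rho$ and all $v_i$ stay nonnegative. This holds after the first tree. In a later round, $z=\rho+\sum_{i\in D}v_i\ge0$, and the new coefficient lies in $[0,\alpha z]$. Hence
$$\rho'\ge\rho+\alpha\sum_{i\in D}v_i-\alpha z=(1-\alpha)\rho\ge0.$$
It follows that $z^2\ge\sum_{i\in D}v_i^2$.

Let $V_s=\sum_{i\le s}v_i^2$ at time $s$. In round $s\ge k$, given the past, the new coefficient satisfies
$$\mathbb Ev_{s+1}^2\ge\frac{\alpha^2}{(1+\tau_{s+1}^2)^2}\cdot\frac ks\,V_s.\tag{7}$$
Each existing $v_i^2$ is multiplied in expectation by $1-b/s$, where $b=k\alpha(2-\alpha)<k$.

For $k\le s<m$ we have $\tau_{s+1}=0$. Since $b-k\alpha^2=a$, this gives
$$\mathbb EV_{s+1}\ge(1-a/s)\,\mathbb EV_s.$$
At time $k$ we have $\rho=0$, so $V_k\ge1/k$. Hence $\mathbb EV_m=\Omega(t^{-a})$.

Since $m\ge2k$ and $t\le 2m$, the product of the factors $1-b/s$ over $m\le s<t$ is at least a constant $c>0$. So $\mathbb EV_s\ge c\,\mathbb EV_m$ in this range. Also, each coefficient created in this range keeps at least a fraction $c$ of its mean square until time $t$. By (6) and (7),
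$$\mathbb E\|y-F_t\|^2\ge\tau^2c^2\alpha^2\gamma^4k\;\mathbb EV_m\sum_{s=m}^{t-1}\frac1s=\Omega(t^{-a}).$$
This completes the proof of part (a).

### D.3 Lower Bound for Ordinary Boosting

Let $y=(1,0)$ and $\mathcal D=\{y\}$. Suppose the residual $r$ has polar angle $\varphi\in[0,\pi/2]$. Initially $\varphi=0$. Put
$$\psi=\arccos(\gamma\cos\varphi)\in[\varphi,\pi/2].$$
The learner projects $r$ onto the line at polar angle $\varphi-\psi$. The projection has norm $\|r\|\cos\psi=\gamma\|r\|_*$, so (1) holds. On all other inputs, the learner returns its input.

Rotate coordinates so that $r$ lies on the first axis. A step of size $\nu$ gives
$$r'=\|r\|\big(1-\nu\cos^2\psi,\ \nu\cos\psi\sin\psi\big).$$
The polar angle increases by some $\Delta\in[0,\pi/2-\psi]$, where the upper end is attained at $\nu=1$. Since $\psi\ge\varphi$, the angle never exceeds $\pi/2$.

We have $\cos\Delta\ge\sin\psi\ge\sqrt{1-\gamma^2}$. Therefore
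$$\log\frac{\|r\|}{\|r'\|}\le\frac{\nu\cos^2\psi}{1-\nu\cos^2\psi}=\cot\psi\,\tan\Delta\le\frac{\gamma\Delta}{1-\gamma^2}.$$
The increments $\Delta$ sum to at most $\pi/2$. Summing over the rounds proves part (b). $\square$

## E Proof of Theorem 2

We may assume $\|f\|_{\mathcal D}<\infty$. Put
$$A=\|f-f^*\|,\qquad B=\|f\|_{\mathcal D}/\gamma,\qquad b_t=A^2+\frac{kB^2}t+\frac{\lambda^2t}k.$$
Take $\delta=1/4$ and $\beta=3(k+1)/4$, so that $3k/4\le\beta\le k$. Let $\kappa=k\alpha\in[3/4,1)$.

Up to an additive constant, the loss equals
$$R(F)=\|F-f^*\|^2-2\langle\varepsilon,F\rangle.$$
So Lemma C.2 and Lemma C.3(a) apply with $R$ in place of $L$. Write
$$\Phi=R(F)+\beta Q,\qquad \mathcal E=\|F-f^*\|^2,\qquad N=|\langle\varepsilon,F\rangle|.$$
Assumption 1 gives $N\le\lambda\sum_i\|g_i\|\le\lambda\sqrt{tQ}$. Hence
$$5N\le\frac{\beta Q}{32}+\frac{200\lambda^2t}\beta\le\frac{\beta Q}{32}+Cb_t.\tag{8}$$

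**One round.** Expand the square, and use $2A\sqrt{\mathcal E}\le\mathcal E/16+16A^2$ and $|\langle\varepsilon,f\rangle|\le\lambda B$. This gives
$$R((1-\theta)F+\theta f)-R(F)\le\theta\Big[-\Big(\frac{31}{16}-\theta\Big)\mathcal E+17A^2+2N+2\lambda B\Big].$$
Since $\alpha\le1/4$,
$$\kappa\big((2-\alpha)\beta-1\big)=\kappa\Big(2-\frac{7\alpha}3\Big)\beta\ge\frac34\cdot\frac{17}{12}\,\beta=\frac{17}{16}\,\beta.$$
We also have $\alpha\theta=\kappa/t$, $\ 2\lambda B\le b_t$, and $\alpha\theta^2B^2/\delta\le4b_t/t$. So for $t\ge k$, given the past, Lemma C.2 yields
$$\mathbb E\Phi'-\Phi\le\frac1t\Big[-\kappa\Big(\frac{31}{16}-\theta\Big)\mathcal E-\frac{17}{16}\beta Q+2N+Cb_t\Big].\tag{9}$$

**Initial stage.** By Lemma C.3(a),
$$\Phi_k\le R(0)=\|f^*\|^2\le2A^2+2B^2\le2b_k.$$
By (8), the right side of (9) is at most $Cb_t/t$. On $[k,2k]$, $b_t$ is within a factor $2$ of $b_k$. Hence $\mathbb E\Phi_t\le Cb_t$ on this range.

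**Convergence stage.** For $t\ge2k$ we have $\theta\le1/2$, so
$$\kappa\Big(\frac{31}{16}-\theta\Big)\ge\frac{69}{64}>\frac{17}{16}.$$
Use $\Phi\le\mathcal E+\beta Q+2N$ and then (8). The bracket in (9) is at most
$$-\frac{33}{32}\Phi-\frac{\beta Q}{32}+5N+Cb_t\le-\frac{33}{32}\Phi+C_1b_t$$
for an absolute constant $C_1$.

Choose $C_2\ge32C_1$ large enough to cover the initial stage. If $\mathbb E\Phi_t\le C_2b_t$, then
$$\mathbb E\Phi_{t+1}\le\Big(1-\frac{33}{32t}\Big)C_2b_t+\frac{C_1b_t}t\le C_2\Big(1-\frac1t\Big)b_t\le C_2b_{t+1}.$$
So $\mathbb E\Phi_t\le C_2b_t$ for all $t\ge k$. Finally, (8) gives
$$\mathcal E+\frac{\beta Q}2\le\Phi+2N-\frac{\beta Q}2\le\Phi+Cb_t.$$
Taking expectations proves the theorem. $\square$

## F Proof of Theorem 3

### F.1 One Round with a Fixed Probability

Define
$$\bar u=y-qF,\qquad S=tQ,\qquad\Psi=\|\bar u\|^2+pqS.$$
Let $\mathcal J(f)=\|y-qf\|^2+pq\|f\|_{\mathcal D}^2/\gamma^2$ and $\mathcal J^*=\inf_f\mathcal J(f)\le\|y\|^2$.

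**Lemma F.1.** *There is an absolute constant $C$ such that, with $M=Cp^{-C}$ and given the past,*
$$\mathbb E\Psi'-\Psi\le-\frac{\Psi-\mathcal J^*}t+Mt^{-3/2}\Psi.$$

*Proof.* Call a term *negligible* if its conditional mean absolute value is at most $Cp^{-C}t^{-3/2}\Psi$.

**Sizes of the vectors.** Put $\xi=G-pF$, so that $u=\bar u+\xi$. Each of $F,G,\xi$ has norm at most $\sum_i\|g_i\|\le\sqrt S$. Also $S\le2\Psi/p$ and $\|T\|\le\|u\|$. So each of $\bar u,F,G,\xi,T$ has squared norm at most $C\Psi/p$.

The independent selection is empty with probability $q^t$. Separating this event gives
$$\mathbb E\|\xi\|^2\le pqQ+q^tS\le\frac{2S}{pt}.\tag{10}$$

**Size of the step.** We have $\alpha=1/(K+1)$, where $K=\max\{X,1\}$ and $X\sim\mathrm{Bin}(t,p)$. For integers $j\ge1$,
$$\mathbb E\alpha^j\le\mathbb E\frac{j!}{(X+1)\cdots(X+j)}\le\frac{j!}{(pt)^j}.\tag{11}$$
Let $\bar\alpha=1/(pt)$. Then $\alpha-\bar\alpha=\alpha\bar\alpha(pt-K-1)$ and $\mathbb E(pt-K-1)^2\le10t$. By (11) and Cauchy–Schwarz,
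$$\mathbb E|\alpha-\bar\alpha|\le Cp^{-2}t^{-3/2},\qquad\mathbb E|\alpha^2-\bar\alpha^2|\le Cp^{-3}t^{-5/2}.\tag{12}$$

**Change in $\|\bar u\|^2$.** We have the identities
$$\|\bar u'\|^2-\|\bar u\|^2=-2q\alpha\langle\bar u,T-G\rangle+q^2\alpha^2\|T-G\|^2,$$
$$\langle\bar u,T-G\rangle=\langle u,T\rangle-p\langle\bar u,F\rangle-\langle\xi,T+\bar u\rangle.$$
The quadratic term is negligible by (11). Replacing $\alpha$ by $\bar\alpha$ has a negligible effect by (12). The term $\bar\alpha\langle\xi,T+\bar u\rangle$ is negligible by (10). By (1), up to negligible terms, the expected change is at most
$$\frac{2q}t\Big(\langle\bar u,F\rangle-\frac{\mathbb E\|T\|^2}p\Big).\tag{13}$$

**Change in $S$.** Put $Q_D=\sum_{i\in D}\|g_i\|^2\le S/t$. Then
$$S'-S=Q+(t+1)\big(\alpha^2\|T\|^2-(2\alpha-\alpha^2)Q_D\big).$$
By (11) and (12), this differs negligibly from $Q+\|T\|^2/(p^2t)-2Q_D/p$. We have $\mathbb EQ_D\ge pQ$. So, up to negligible terms, the expected change is at most
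$$\frac1t\Big(\frac{\mathbb E\|T\|^2}{p^2}-S\Big).\tag{14}$$

**Combining the changes.** By (1), $\|T\|\ge\gamma\|\bar u\|_*-\|\xi\|$. Therefore
$$\|T\|^2\ge\gamma^2\|\bar u\|_*^2-2\|\bar u\|\|\xi\|.$$
After division by $pt$, the last term is negligible by (10). Add $pq$ times (14) to (13). Up to negligible terms, $\mathbb E\Psi'-\Psi$ is at most
$$\frac qt\Big(2\langle\bar u,F\rangle-pS-\frac{\gamma^2\|\bar u\|_*^2}p\Big).\tag{15}$$
For every $f$ with finite variation norm,
$$\frac{\gamma^2\|\bar u\|_*^2}p\ge2\langle\bar u,f\rangle-\frac{p\|f\|_{\mathcal D}^2}{\gamma^2},\qquad2q\langle\bar u,F-f\rangle\le\|y-qf\|^2-\|\bar u\|^2.$$
So (15) is at most $(\mathcal J(f)-\Psi)/t$. None of the negligible terms depends on $f$, so we may take the infimum. $\square$

### F.2 Proof of the Three Claims

**(a)** Put $x_t=\mathbb E\Psi_t$. By convexity, $\|\bar u\|^2\le\|y-F\|^2+\|y\|^2$. Lemma C.3(b) therefore gives $x_t\le(3+t)\|y\|^2$.

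For $t\ge4M^2$, Lemma F.1 gives
$$x_{t+1}\le\Big(1-\frac1{2t}\Big)x_t+\frac{\|y\|^2}t\le\max\{x_t,2\|y\|^2\}.$$
Together these bounds give $\sup_tx_t\le(4M^2+4)\|y\|^2$. Insert this in Lemma F.1 and multiply by $t$:
$$t(x_{t+1}-\mathcal J^*)\le(t-1)(x_t-\mathcal J^*)+M(4M^2+4)\|y\|^2\,t^{-1/2}.$$
Summing from $t=1$ gives $x_{t+1}-\mathcal J^*\le2M(4M^2+4)\|y\|^2/\sqrt t$. This proves (a).

**(b)** An exact learner has $\gamma=1$, and its trees are multiples of elements of $\mathcal D$. Hence $\|F_t\|_{\mathcal D}\le\sum_i\|g_i\|\le\sqrt{tQ_t}$, so $\mathcal J(F_t)\le\Psi_t$.

The function $\mathcal J$ is lower semicontinuous and strongly convex. It therefore has a unique minimizer $F^{(p)}$, and
$$q^2\|F_t-F^{(p)}\|^2\le\mathcal J(F_t)-\mathcal J^*.$$
Now use (a) and $q\ge1/2$.

**(c)** Let $A$ and $B$ be as in Appendix E, and apply (a) to $f/q$. This gives
$$\mathbb E\big[\|y-qF_t\|^2+pqS\big]\le\|y-f\|^2+2pB^2+\eta_t.$$
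By Assumption 1,
$$\|y-qF_t\|^2-\|y-f\|^2\ge\|qF_t-f^*\|^2-A^2-2q\lambda\sqrt S-2\lambda B.$$
Use $2q\lambda\sqrt S\le pqS/2+2\lambda^2/p$ and $2\lambda B\le pB^2+\lambda^2/p$. We obtain
$$\mathbb E\big[\|qF_t-f^*\|^2+pqS/2\big]\le A^2+3pB^2+3\lambda^2/p+\eta_t.$$
Finally, since $p\le q$,
$$\|F_t-f^*\|^2\le2\|qF_t-f^*\|^2+2p^2S\le4\big(\|qF_t-f^*\|^2+pqS/2\big).$$
This proves (c). $\square$

## G Extensions to Other Losses and Schedules

**Proposition G.1 (Smooth convex losses).** *Let $L\ge0$ be convex and satisfy (2). Run DART as in Appendix C, with a $\gamma$-weak learner and fixed count $k\ge3$. For every $f$ and every $t\ge k$,*
$$\mathbb EL(F_t)-L(f)\le\Big(\frac kt\Big)^{k/(k+1)}\Big(L(0)+\frac{8\|f\|_{\mathcal D}^2\log t}{\gamma^2}\Big).$$

*Proof.* Take $B,\delta,\beta,\kappa$ as in Appendix E, and put $x_t=\mathbb E[L(F_t)-L(f)+\beta Q_t]$. By Lemma C.3(a), $x_k\le L(0)$.

Apply Lemma C.2, using convexity and $(2-\alpha)\beta-1\ge\beta$. This gives
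$$x_{t+1}\le\Big(1-\frac\kappa t\Big)x_t+\frac{4kB^2}{t^2}.$$
By (4),
$$x_t\le\Big(\frac kt\Big)^\kappa L(0)+\sum_{s=k}^{t-1}\frac{4kB^2}{s^2}\Big(\frac{s+1}t\Big)^\kappa\le\Big(\frac kt\Big)^\kappa\Big(L(0)+8B^2\sum_{s=k}^{t-1}\frac1s\Big).$$
The last sum is at most $\log t$. $\square$

**Proposition G.2 (Decreasing probability).** *Let $k\ge8$. Run DART with the squared loss, a $\gamma$-weak learner and the original sampling rule, using probability $\min\{1,k/t\}$ in round $t$. Then for all $t$,*
$$\mathbb E\|y-F_t\|^2\le\frac{96(k+1)\|y\|_{\mathcal D}^2}{\gamma^2t}.$$

*Proof.* Put $B=\|y\|_{\mathcal D}/\gamma$, $\ M=96(k+1)B^2$ and $x_t=\mathbb E[L(F_t)+\frac32Q_t]$. For $t\le2k$, Lemma C.3(b) gives $x_t\le2B^2\le M/t$.

Now let $t\ge2k$ and $K=|D|$. Given $K$, apply Lemma C.2 with $f=y$, $\delta=1/4$ and $\beta=3/2$. These values are admissible because $\alpha\le1/2$. Since $K\alpha=1-\alpha$, the conditional expected change of $L(F)+\beta Q$ is at most
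$$-\frac{2-2\alpha-K/t}t\,L(F)-\frac{4/3-7\alpha/3}t\,\beta Q+\frac{4KB^2}{t^2}.$$
By (11), $\mathbb E\alpha\le1/k\le1/8$. Also $\mathbb EK\le k+1$. So the first two numerators each have mean at least $25/24$, and
$$x_{t+1}\le\Big(1-\frac{25}{24t}\Big)x_t+\frac M{24t^2}.$$
If $x_t\le M/t$, this gives $x_{t+1}\le M(t-1)/t^2\le M/(t+1)$. The claim follows by induction. $\square$
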